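# Which Source Data Are Better for Every Target? A Sharp Criterion for High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precise asymptotics can tell whether a source dataset helps a particular estimator, such as pooled least squares. This paper asks when one dataset is better than another for *every* prior and *every* parameter set. Consider linear regression with unit noise and finitely many Gaussian sources, where source $k$ supplies $n_k$ samples with covariance $\Sigma_k$, and let
$$R_n(Q)=\sum_k \frac{n_k\Sigma_k}{1+\operatorname{tr}(\Sigma_kQ)}.$$
We prove that the dataset $n$ is at least as good as $n'$ on all problems of radius $r$ exactly when $R_n(Q)\succeq R_{n'}(Q)$ for all $Q\succeq0$ with $\operatorname{tr}Q\le r^2$. Sufficiency is a finite-sample, dimension-free inequality between Bayes risks. With $N$ samples, it loses an $\varepsilon$ fraction of the data, a factor $1+\varepsilon$, and an additive term of order $(\log N)^5/N$. Necessity is witnessed by convex parameter sets in the proportional limit. The criterion gives the exact worst-case and best-case exchange rates between source and target samples, which differ from those given by Fisher information. It also shows that, when the risk tends to zero more slowly than $(\log N)^5/N$, the minimax risk over any bounded star-shaped set agrees with that of a Gaussian sequence model, including the leading constant.

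## 1 Introduction

Two datasets are available for learning the same linear model. They differ in size and in the distribution of their covariates. Can we say which one is better before we know anything about the structure of the model?

Yang et al. (2025) studied such comparisons for pooled least squares. They computed its limiting risk under covariate shift and found that the same shift can help or hurt, depending on the sample sizes. Later work has produced similar formulas for ridge regression and minimum-norm interpolation. Each formula ranks datasets for one estimator. A learner who knows that the model is sparse, has low rank, or comes from a learned prior will use a different estimator, and the ranking need not carry over.

For fixed designs there is a classical answer: one design is better for all purposes exactly when its Fisher information is larger in the positive semidefinite order (Hansen and Torgersen, 1974). For random designs in high dimensions, this answer is wrong. The part of the model that has not been learned acts as extra noise, and its size depends on the covariance of the source. Increasing that covariance can therefore make a source worse.

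We show that this effect is the only correction needed. The resulting criterion uses the same matrix function as the least squares formula of Yang et al., but it governs the optimal risk under all priors.

### 1.1 Problem Setup

There are $K$ sources, one of which may be the target task. A sample from source $k$ is a pair
$$x\sim\mathcal N(0,\Sigma_k),\qquad y=x^\top\beta+z,\qquad z\sim\mathcal N(0,1),\tag{1}$$
with $x$, $z$ and $\beta\in\mathbb R^p$ independent. Noise variance $\sigma_k^2$ is handled by replacing $\Sigma_k$ with $\Sigma_k/\sigma_k^2$. The matrices $\Sigma_k$ may be singular and need not commute. For a vector $n$ of nonnegative integers, $D_n$ denotes a dataset with $n_k$ independent samples from source $k$, and $|n|=\sum_kn_k$.

We choose coordinates in which the target covariance is $\mathrm{Id}$, so that $\|\hat\beta-\beta\|^2$ is the excess prediction risk. For a compact set $\Theta$, the minimax risk is
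$$\mathcal M(\Theta;n)=\inf_{\hat\beta}\sup_{\beta\in\Theta}\mathbb E\|\hat\beta(D_n)-\beta\|^2 .$$

### 1.2 Summary of Results

Write $n\succeq_r n'$ for the matrix inequality in the abstract.

- **Sufficiency (Theorem 3).** If $n\succeq_r n'$, then a slightly enlarged $D_n$ has Bayes risk at most $1+\varepsilon$ times that of $D_{n'}$, up to a nearly parametric additive term. This holds for every prior on the ball of radius $r$, in every dimension, and in the presence of any other data.
- **Necessity (Theorem 5).** If the inequality fails, there are convex parameter sets on which $D_{n'}$ wins by a constant margin.
- **Exchange rates (Proposition 6).** Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of a source covariance. In every problem of radius $r$, a source sample is worth between
$$\lambda_{\min}\min\Big\{1,\frac{1+r^2}{1+\lambda_{\max}r^2}\Big\}\quad\text{and}\quad\lambda_{\max}\max\Big\{1,\frac{1+r^2}{1+\lambda_{\min}r^2}\Big\}$$
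target samples. Neither bound can be improved.
- **Exact constants (Theorem 8).** When consistent estimation is possible, only the Fisher information matters. Minimax constants then transfer from the Gaussian sequence model to multi-source regression, even when $p$ is far larger than the sample size.

### 1.3 Related Work

The closest work computes risks of specific estimators on pooled data. Besides Yang et al. (2025), it includes Song et al. (2026) on interpolators, Rezaei et al. (2025) on the selection of synthetic data, and Kovačević et al. (2026) on dataset selection for private transfer learning. Tripuraneni et al. (2021) define a partial order on shifts between training and test distributions for random feature regression. Minimax theory under covariate shift has been developed for particular classes, including ellipsoids (Lei et al., 2021; Pathak et al., 2024) and sparse vectors (Pathak and Ma, 2024). To our knowledge, no earlier criterion characterizes the comparison of high-dimensional random designs over all parameter sets.

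The comparison of experiments goes back to Blackwell (1953). His order is too strong for our question, as Section 3.2 explains. Our proof is closer to the "less noisy" order of Körner and Marton (1977). We use the principle behind van Dijk's (1997) characterization of that order: the information advantage of the better channel should decrease when side information is revealed.

Two further ideas come from the study of random linear estimation. Reeves and Pfister (2019) related the information in one new sample to the current estimation error through a conditional central limit theorem (see also Reeves, 2017). They and Barbier et al. (2020) obtained limiting risks for product priors and isotropic designs. Adding a random amount of data to weaken posterior correlations is the pinning method (Montanari, 2008; El Alaoui and Montanari, 2022). For a general prior the estimation error need not concentrate, so we compare two datasets directly, without computing either risk.

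### 1.4 Organization

Section 2 introduces the assumptions and the criterion. Section 3 states the comparison theorem, its converse, and examples. Section 4 gives extensions, and Section 5 concludes. The proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Data Model and Assumptions

Alongside the *regression sources* in (1), we allow *white-noise sources*. One sample from such a source is $\Sigma_k^{1/2}\beta+\xi$, with $\xi\sim\mathcal N(0,\mathrm{Id})$. Set
$$\psi_k(t)=\log(1+t)\ \text{ for a regression source},\qquad \psi_k(t)=t\ \text{ for a white-noise source}.$$

**Assumption 1.** There are a constant $L\ge1$ and a set $\mathcal K$ of sources such that:

1. $\Sigma_k\preceq L\,\mathrm{Id}$ for all $k$;
2. $\sum_{k\in\mathcal K}\Sigma_k\succeq L^{-1}\mathrm{Id}$;
3. the prior of $\beta$ is supported on $\{\|\beta\|^2\le L\}$.

A *round* consists of one sample from each source in $\mathcal K$. Its count vector is denoted by $\mathbf 1_{\mathcal K}$. For example, $\mathcal K$ can be the target alone, or any single well-conditioned source. Outside Appendix C, constants $C$ depend only on $K$ and $L$.

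An *observation* is any random element generated from $\beta$ by a Markov kernel. Separate observations are conditionally independent given $\beta$. For an observation $F$ and a test covariance $\Gamma\succeq0$, define
$$e_F=\beta-\mathbb E[\beta\mid F],\qquad \mathcal E_\Gamma(F)=\mathbb E\,e_F^\top\Gamma e_F,\qquad \mathcal E(F)=\mathcal E_{\mathrm{Id}}(F).$$
Thus $\mathcal E_\Gamma(F)$ is the Bayes risk. By the minimax theorem (Le Cam, 1986), $\mathcal M(\Theta;n)$ is the supremum of $\mathcal E(D_n)$ over priors on $\Theta$.

### 2.2 Effective Precision

**Definition 2.** The *effective precision* of $n\in[0,\infty)^K$ at a matrix $Q\succeq0$ is
$$R_n(Q)=\sum_{k=1}^K n_k\,\psi_k'\big(\operatorname{tr}(\Sigma_kQ)\big)\,\Sigma_k .$$
We write $n\succeq_r n'$ if $R_n(Q)\succeq R_{n'}(Q)$ for all $Q\succeq0$ with $\operatorname{tr}Q\le r^2$.

The matrix $Q$ represents the covariance of the unlearned part of $\beta$, and $R_n(0)$ is the Fisher information. Since $R_n$ is linear in $n$, samples common to both datasets do not affect the criterion.

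For two regression sources with $\Sigma_2=\mathrm{Id}$, the covariate shift formula of Yang et al. (2025) says that pooled least squares has risk approximately $\operatorname{tr}Q$, where $Q=R_n(Q)^{-1}$. Their parameters are $\alpha_k=(n_k/|n|)/(1+\operatorname{tr}(\Sigma_kQ))$. Least squares thus probes $R_n$ at a single point, while our criterion uses all points of trace at most $r^2$.

## 3 Comparing Datasets

### 3.1 Main Results

In the theorem, $F$ stands for whatever the learner already has, such as target samples or a pretrained model.

**Theorem 3 (Comparison under all priors).** Suppose Assumption 1 holds, and let $N\ge\max\{|n|,|n'|,2\}$. Let $F$ be any observation, and suppose that some estimator $b(F)$ satisfies
$$\mathbb P\big(\|\beta-b(F)\|>r\big)\le\alpha,\qquad\text{where }\alpha\in[1/N,1/2].\tag{2}$$
If $n\succeq_r n'$, then for every $\varepsilon\in(0,1]$ and every $0\preceq\Gamma\preceq\mathrm{Id}$,
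$$\mathcal E_\Gamma\big(F,D_{n+\lfloor\varepsilon N\rfloor\mathbf 1_{\mathcal K}}\big)\le\mathcal E_\Gamma(F,D_{n'})+\varepsilon\,\mathcal E(F,D_{n'})+\frac{C}{\varepsilon^{12}}\Big(\alpha\log\frac1\alpha+\frac{(\log N)^5}{N}\Big).\tag{3}$$

For a prior on the ball of radius $r$, condition (2) holds with $b=0$ and $\alpha=1/N$. Taking the supremum over priors gives the minimax version.

**Corollary 4.** Under the first two conditions of Assumption 1, let $r^2\le L$ and $n\succeq_r n'$. For every compact subset $\Theta$ of the ball of radius $r$,
$$\mathcal M\big(\Theta;n+\lfloor\varepsilon N\rfloor\mathbf 1_{\mathcal K}\big)\le(1+\varepsilon)\,\mathcal M(\Theta;n')+\frac{C(\log N)^5}{\varepsilon^{12}N}.$$

The dimension does not appear. For fixed $\varepsilon$, the additive term is within logarithms of the risk of estimating one scalar, so the bound remains informative when the risk is small. We have not optimized the exponents.

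The proof has three steps. First, after a random number of extra rounds, a block of $w_k$ samples from source $k$ carries about $\frac12w_k\,\mathbb E\psi_k(e^\top\Sigma_ke)$ nats, where $e$ is the current error. Along a path from $n'$ to $n$, information therefore changes at rate $\mathbb E\,h(ee^\top)$, where
$$h(Q)=\frac12\sum_k(n_k-n_k')\,\psi_k\big(\operatorname{tr}(\Sigma_kQ)\big),\qquad\nabla h=\frac12(R_n-R_{n'}).\tag{4}$$

Second, revealing any further observation $U$ splits $e$ into a new error and a nearly orthogonal update. The criterion says that $h$ is increasing, so revealing $U$ reduces the advantage of $n$ over $n'$. Equivalently, $D_n$ carries more information about $U$ than $D_{n'}$ does.

Third, we let $U$ be a noisy copy of $\beta$. This turns the information inequality into a risk inequality. The details are in Appendix B.

### 3.2 A Matching Converse

Replacing every $\Sigma_k$ by $\Sigma_k\otimes\mathrm{Id}_d$ raises the dimension and leaves the criterion unchanged. The next theorem shows that no weaker criterion is sufficient in all dimensions.

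**Theorem 5 (Necessity).** Fix $r>0$, regression sources with $p_0\times p_0$ covariances $\Sigma_1,\dots,\Sigma_K$, and weights $a,a'\in[0,\infty)^K$ for which $a\succeq_r a'$ fails. There are $\varepsilon,c>0$ and an integer $d$ with the following property. For all large $N$ and the sources $\Sigma_k\otimes\mathrm{Id}_{dN}$, some compact convex subset $\Theta_N$ of the ball of radius $r$ satisfies
$$\mathcal M\big(\Theta_N;\lceil(a+\varepsilon\mathbf 1)N\rceil\big)\ge\mathcal M\big(\Theta_N;\lfloor a'N\rfloor\big)+c.$$

The proof, in Appendix C, uses only Gaussian priors. Hence the rankings that hold in all dimensions for optimally tuned generalized ridge regression already hold, in the sense of (3), for all priors.

Theorem 3 cannot be explained by simulating one dataset from the other. Let $\Sigma\succ0$ be non-scalar, and choose $Q_1,Q_2\succeq0$ with $\operatorname{tr}(\Sigma Q_1)=\operatorname{tr}(\Sigma Q_2)$ but $\operatorname{tr}Q_1\ne\operatorname{tr}Q_2$. Draw $\beta\sim\mathcal N(0,Q_i\otimes\mathrm{Id}_d/d)$ and let $d\to\infty$. Given the covariates, any fixed number of source labels become independent $\mathcal N(0,1+\operatorname{tr}(\Sigma Q_i))$ variables, which reveal nothing about $i$. Target labels do reveal $i$. So no number of source samples dominates target data in Blackwell's sense uniformly over the dimension.

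### 3.3 Illustrative Examples

We first compare one source with the target.

**Proposition 6 (Exchange rates).** Consider a regression source whose covariance has extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, and a target with covariance $\mathrm{Id}$. Set
$$\rho_-=\lambda_{\min}\min\Big\{1,\frac{1+r^2}{1+\lambda_{\max}r^2}\Big\},\qquad\rho_+=\lambda_{\max}\max\Big\{1,\frac{1+r^2}{1+\lambda_{\min}r^2}\Big\}.$$
Then $(n_1,n_2)\succeq_r(0,n_2+m)$ if and only if $m\le\rho_-n_1$. Likewise, $(0,n_2+m)\succeq_r(n_1,n_2)$ if and only if $m\ge\rho_+n_1$.

Suppose, for instance, that $r=1$ and the source eigenvalues are $1$ and $100$. A source sample has at least as much Fisher information as a target sample in every direction. Yet its guaranteed value is only $2/101$ of a target sample.

Taking $m=n_1$ determines when covariate shift is always desirable. Compared with unshifted data of the same size:

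- the shifted source is at least as good in every problem if and only if $\lambda_{\min}-1\ge r^2(\lambda_{\max}-\lambda_{\min})$;
- it is no better in every problem if and only if $1-\lambda_{\max}\ge r^2(\lambda_{\max}-\lambda_{\min})$.

Nontrivial shifts of determinant one, which Yang et al. (2025) used in their examples, satisfy neither condition. For them, both outcomes occur at every ratio of sample sizes, once the dimension and the parameter set are allowed to vary.

**Complementary sources.** The largest number of target samples that a mixture dominates is
$$\min_{Q\succeq0,\ \operatorname{tr}Q\le r^2}(1+\operatorname{tr}Q)\,\lambda_{\min}\big(R_n(Q)\big).$$
This is concave and homogeneous in $n$, and it can be far from additive. Let $\Sigma_1$ have eigenvalues $\lambda>1$ and $1/\lambda$, and let $\Sigma_2=\Sigma_1^{-1}$. Each source alone has $\rho_-$ of order $\lambda^{-2}$ for fixed $r$. However, $\lambda/(1+\lambda q)\ge1/(1+q)$ for all $q\ge0$. Hence $m$ samples from each source together dominate $m$ target samples, however large $\lambda$ is.

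**Label quality.** If the sources differ only in their noise variances $\sigma_k^2$, the criterion reduces to
$$\sum_k\frac{n_k-n_k'}{\sigma_k^2+q}\ge0\qquad\text{for all }q\in[0,r^2].$$

For least squares itself, the limit of $\rho_-$ as $r\to\infty$ gives an inequality with no error term.

**Proposition 7 (Exact comparison for least squares).** Let $\Sigma\succ0$ and $\rho=\lambda_{\min}/\max\{1,\lambda_{\max}\}$. Let $X$ have $n_1$ independent $\mathcal N(0,\Sigma)$ rows. Let $X'$ have $B\sim\mathrm{Binomial}(n_1,\rho)$ independent $\mathcal N(0,\mathrm{Id})$ rows. For every $A\succ0$,
$$\mathbb E(A+X^\top X)^{-1}\preceq\mathbb E(A+X'^\top X')^{-1}.$$
In particular, with $n_2\ge p+2$ target samples, pooled least squares has expected excess risk at most $\mathbb E[p/(n_2+B-p-1)]$.

## 4 Extensions

### 4.1 Exact Minimax Constants

If a small part of the data localizes $\beta$, then (2) holds with a small $r$, and the criterion approaches the Fisher order. This determines the minimax risk itself. Let $\mathcal S(\Theta,\Lambda)$ be the minimax risk in the sequence model $\Lambda^{1/2}\beta+\xi$. A set $\Theta$ is *star-shaped* if $t\Theta\subseteq\Theta$ for all $t\in[0,1]$.

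**Theorem 8 (Reduction to the sequence model).** Fix $K$ and $L$. Consider any sequence of problems with regression sources such that
$$N=|n|\to\infty,\qquad\Sigma_k\preceq L\,\mathrm{Id},\qquad\Lambda=\sum_kn_k\Sigma_k\succeq(N/L)\,\mathrm{Id}.$$
Let $\Theta\subseteq\{\|\beta\|^2\le L\}$ be compact and star-shaped. If $\mathcal S(\Theta,\Lambda)\to0$ and $N\mathcal S(\Theta,\Lambda)/(\log N)^5\to\infty$, then
$$\mathcal M(\Theta;n)=(1+o(1))\,\mathcal S(\Theta,\Lambda).$$

There is no restriction on $p$. The theorem covers bounded sets of sparse vectors or low-rank matrices, $\ell_q$ balls, and ellipsoids. Even for one isotropic source, it transfers sequence-model constants, such as those of Donoho and Johnstone (1994), to regression with $p\gg N$. Results of this kind were obtained for particular classes by analyzing particular estimators, for example by Su and Candès (2016) for sparse vectors.

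### 4.2 Other Quantities and Model Shifts

The comparison also holds for information about any quantity related to $\beta$, such as its support or the labels of a future task.

**Corollary 9.** In the setting of Theorem 3 with $\alpha=1/N$, every observation $U$ satisfies
$$I(U;D_n\mid F)\ge I(U;D_{n'}\mid F)-CN^{4/5}.$$

Theorem 3 also applies when the tasks have different model vectors. Stack these vectors into $\beta$, support each $\Sigma_k$ on the block of its task, and let $\Gamma$ project onto the target block. The theorem then compares two ways of sampling the tasks under an arbitrary joint prior on their model vectors.

## 5 Conclusion

For Gaussian designs, one matrix inequality decides whether a dataset is better than another on all high-dimensional estimation problems of a given radius. It yields sharp exchange rates under covariate shift and, in the consistent regime, exact minimax constants.

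The results have three limitations. They concern optimal estimators, and they do not convert an efficient algorithm for one dataset into an efficient algorithm for the other. The proof uses Gaussian covariates. Finally, the converse lets the dimension be a large multiple of the sample size, so a weaker criterion may suffice when $p/N$ is prescribed.

## Appendix A. Basic Tools

### A.1 Notation and Standard Facts

For an observation $H$, let $\bar\beta_H=\mathbb E[\beta\mid H]$ and $V_H=\mathbb E[e_He_H^\top\mid H]$. Write $\|x\|_k^2=x^\top\Sigma_kx$. A further observation $U$ produces the *update* $u=\bar\beta_{H,U}-\bar\beta_H$, and
$$e_H=e_{H,U}+u,\qquad\mathcal E_\Gamma(H)-\mathcal E_\Gamma(H,U)=\mathbb E\,u^\top\Gamma u.$$
Set $\Delta(U\mid H)=\mathbb E\|u\|^2$. All errors and updates have squared norm at most $4L$, and $\operatorname{tr}V_H\le L$.

For any $0\preceq\Sigma\preceq L\,\mathrm{Id}$, conditioning on $(H,U)$ and applying Cauchy–Schwarz twice gives
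$$\mathbb E\,|e_{H,U}^\top\Sigma u|\le L\big(\Delta(U\mid H)\cdot\mathbb E\|V_{H,U}\|_{\mathrm F}\big)^{1/2}.\tag{5}$$

We use four standard facts. Information is measured in nats.

**(F1)** If $S$ is conditionally independent of $(H,H')$ given $\beta$, the chain rule gives
$$I(\beta;S\mid H)-I(\beta;S\mid H,H')=I(H';S\mid H)\ge0.$$

**(F2)** Comparing the data distribution at $\beta$ with that at $\bar\beta_H$ gives
$$I(\beta;D_w\mid H)\le\tfrac12\sum_kw_k\,\mathbb E\|e_H\|_k^2\le\tfrac12L|w|\,\mathcal E(H).$$

**(F3)** For $\Gamma\succeq0$ and $U=\Gamma^{1/2}\beta+\xi$,
$$\tfrac12\mathcal E_\Gamma(H,U)\le I(\beta;U\mid H)\le\tfrac12\mathcal E_\Gamma(H).$$
This follows from the identity $I(\beta;U\mid H)=\frac12\int_0^1\mathcal E_\Gamma(H,\sqrt s\,\Gamma^{1/2}\beta+\xi)\,ds$ of Guo et al. (2005), whose integrand is nonincreasing.

**(F4)** For a standard Gaussian vector $g$ and a smooth positive function $f$, the logarithmic Sobolev inequality (Gross, 1975) states that
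$$\mathbb E\Big[f(g)\log\frac{f(g)}{\mathbb Ef(g)}\Big]\le\frac12\,\mathbb E\frac{\|\nabla f(g)\|^2}{f(g)}.$$

### A.2 Random Padding

Fix an integer $m\ge1$. Let $P_j$ consist of the first $j$ of $m$ fresh rounds. Let $J$ be independent and uniform on $\{0,\dots,m-1\}$. The *padding* is the observation $P=(J,P_J)$. After padding, an observation cannot reduce the risk by much unless it carries a lot of information.

**Lemma 10.** For all observations $F$ and $U$,
$$\Delta(U\mid F,P)\le\frac Cm\,I(\beta;U\mid F).$$

*Proof.* Let $H$ be any observation, let $u$ be the update caused by $U$, and let $S$ be a fresh sample from source $k$. We first show that
$$\mathbb E\|u\|_k^2\le C\,I(U;S\mid H).\tag{6}$$

Fix $(H,U)$. Let $\mu$ be the law of $S$ given $(H,U)$, and let $\nu$ be its law given $H$. Define
$$f(x,y)=(x^\top u)(y-x^\top\bar\beta_H)\qquad\text{or}\qquad f(S)=(\Sigma_k^{1/2}u)^\top(S-\Sigma_k^{1/2}\bar\beta_H),$$
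for a regression source or a white-noise source respectively.

Given $\beta$, the mean of $f$ is $u^\top\Sigma_ke_H$. Its second moment is at most $\|u\|_k^2(1+3\|e_H\|_k^2)\le C\|u\|_k^2$. Hence $\int f\,d\mu=\|u\|_k^2$ and $\int f\,d\nu=0$. By Cauchy–Schwarz,
$$\|u\|_k^4\le2\int f^2\,d(\mu+\nu)\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2\le C\|u\|_k^2\,\mathrm{KL}(\mu\,\|\,\nu).$$
Dividing by $\|u\|_k^2$ and averaging proves (6).

Now take $H=(F,P_j)$ and sum (6) over $k\in\mathcal K$. By Assumption 1,
$$\Delta(U\mid F,P_j)\le C\,I(U;P_{j+1}\mid F,P_j).$$
The information terms sum over $j$ to $I(U;P_m\mid F)$, which is at most $I(U;\beta\mid F)$ by data processing. ∎

**Lemma 11.** Suppose $\mathcal E(F)\le A$, and set $\gamma=\sqrt{A/m}$. Then
$$\mathbb E\|V_{F,P}\|_{\mathrm F}^2\le C\gamma^2,\qquad\Delta(D_w\mid F,P)\le C|w|\gamma^2.$$

*Proof.* The second bound follows from Lemma 10 and (F2). For the first, let $U=\beta+\xi$ and $V=V_{F,P}$. Given $(F,P)$, the best affine estimator based on $U$ reduces the risk by $\operatorname{tr}(V^2(\mathrm{Id}+V)^{-1})\ge\|V\|_{\mathrm F}^2/(1+L)$. Therefore $\mathbb E\|V\|_{\mathrm F}^2\le(1+L)\Delta(U\mid F,P)$. Apply Lemma 10 and (F3). ∎

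Adding observations to $F$ preserves the hypothesis of Lemma 11. We use this without further comment.

## Appendix B. Proof of Theorem 3

For $w\in\mathbb R^K$ and an observation $H$, define
$$\Psi_w(H)=\frac12\sum_kw_k\,\mathbb E\,\psi_k(\|e_H\|_k^2).$$
This is linear in $w$, and each $\psi_k$ is $1$-Lipschitz on $[0,\infty)$.

### B.1 The Information in a Block of Samples

**Lemma 12.** Suppose $\mathcal E(F)\le A$. Set $\gamma=\sqrt{A/m}$ and $H=(F,P)$. A fresh sample $S$ from source $k$ satisfies
$$I(\beta;S\mid H)\ge\tfrac12\mathbb E\,\psi_k(\|e_H\|_k^2)-C\gamma.$$

*Proof.* Let $u$ be the update caused by $S$. By Lemma 11 and the boundedness of $u$,
$$\mathbb E\|u\|^2+\mathbb E\|u\|^4+\mathbb E\|V_{H,S}\|_{\mathrm F}^2\le C\gamma^2.\tag{7}$$
For a white-noise source, the claim follows from (F3), (7) and $\gamma\le C$. (We may assume $A\le L$.)

For a regression source, write $x=\Sigma_k^{1/2}g$ with $g$ standard Gaussian. Observing $g$ in place of $x$ does not change the posterior. Put
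$$\tilde e=\Sigma_k^{1/2}e_H,\qquad\tilde y=y-x^\top\bar\beta_H=g^\top\tilde e+z.$$
With $\mathsf h$ denoting differential entropy,
$$I(\beta;S\mid H)=\mathsf h(\tilde y\mid H)-I(\tilde y;g\mid H)-\mathsf h(z).$$
Given $(\beta,H)$, the variable $\tilde y$ is Gaussian, so
$$\mathsf h(\tilde y\mid H)\ge\mathsf h(\tilde y\mid\beta,H)=\mathsf h(z)+\tfrac12\mathbb E\log(1+\|e_H\|_k^2).$$

It remains to bound $I(\tilde y;g\mid H)$. Let $q(\cdot\mid g)$ be the density of $\tilde y$ given $(g,H)$. Differentiating this Gaussian mixture gives $\nabla_g\log q(\tilde y\mid g)=\mathbb E[z\tilde e\mid H,S]$. Apply (F4) to $g\mapsto q(t\mid g)$ and integrate over $t$ to obtain
$$I(\tilde y;g\mid H)\le\tfrac12\,\mathbb E\big\|\mathbb E[z\tilde e\mid H,S]\big\|^2.$$
Since $\mathbb E[e_He_H^\top\mid H,S]=uu^\top+V_{H,S}$, conditional Cauchy–Schwarz gives
$$\big\|\mathbb E[z\tilde e\mid H,S]\big\|^2\le L\,\mathbb E[z^2\mid H,S]\,\big(\|u\|^2+\|V_{H,S}\|_{\mathrm F}\big).$$
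By (7) and $\mathbb Ez^4=3$, the right side has expectation at most $C\gamma$. ∎

A matching upper bound can fail for a single sample, because that sample also teaches the learner the sizes $\|e_H\|_k^2$. Over a block of samples, this costs only $O(\log N)$.

**Lemma 13.** In the setting of Lemma 12, every count vector $w$ with $|w|\le N$ satisfies
$$\big|I(\beta;D_w\mid H)-\Psi_w(H,D_w)\big|\le C\big(\log N+|w|^2\gamma^2\big).$$

*Proof.* *Lower bound.* Expand the information by the chain rule. By (F1), the term for a sample from source $k$ is at least the information in a fresh sample from that source given $(H,D_w)$. Lemma 12, applied to $(F,D_w)$, yields
$$I(\beta;D_w\mid H)\ge\Psi_w(H,D_w)-C|w|\gamma.$$

*Upper bound.* Let $T_k$ be $\|e_H\|_k^2$ rounded up to a multiple of $1/N$. The vector $T=(T_k)$ is a function of $(\beta,H)$ and takes at most $(4L^2N+2)^K$ values. By (F1) and the chain rule,
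$$I(\beta;D_w\mid H)\le C\log N+\sum_{S\in D_w}I(\beta;S\mid H,T).$$
For a regression sample, $\mathbb E[\tilde y^2\mid H,T]\le1+T_k$. The Gaussian maximum entropy bound then shows that its term is at most $\frac12\mathbb E\log(1+T_k)$. For a white-noise sample, the term is at most $\frac12\mathbb E\|e_H\|_k^2$ by (F1) and (F2). The total rounding error is at most $1$, so
$$I(\beta;D_w\mid H)\le\Psi_w(H)+C\log N.$$

Let $\Delta=\Delta(D_w\mid H)$, which is at most $C|w|\gamma^2$ by Lemma 11. Expanding $e_H=e_{H,D_w}+u$ and using (5) and Lemma 11 gives
$$\Psi_w(H)-\Psi_w(H,D_w)\le C|w|\big(\Delta+\sqrt{\Delta\gamma}\big)\le C\big(|w|^2\gamma^2+|w|\gamma\big).$$
Both bounds now follow from $|w|\gamma\le1+|w|^2\gamma^2$. ∎

### B.2 Side Information Reduces the Advantage

The criterion is used only in the next lemma.

**Lemma 14.** Suppose that $n\succeq_r n'$, that $F$ satisfies (2), and that $\mathcal E(F)\le A$. Set $\gamma=\sqrt{A/m}$ and $H=(F,P)$. For every observation $U$,
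$$\Psi_{n-n'}(H)-\Psi_{n-n'}(H,U)\ge-CN\big(\gamma+\sqrt{A\gamma}+\alpha\big).$$

*Proof.* Write $e=e_H=e'+u$, where $e'=e_{H,U}$. With $h$ as in (4), the left side equals $\mathbb E[h(ee^\top)-h(e'e'^\top)]$. Set
$$Q_1=e'e'^\top,\qquad Q_2=e'e'^\top+uu^\top.$$
We have $\operatorname{tr}(\Sigma_k(ee^\top-Q_2))=2e'^\top\Sigma_ku$ and $\Delta(U\mid H)\le A$. By (5) and Lemma 11,
$$\mathbb E|h(ee^\top)-h(Q_2)|\le CN\sqrt{A\gamma}.$$

Let $\kappa=\min\{1,r^2/\operatorname{tr}Q_2\}$. The segment from $\kappa Q_1$ to $\kappa Q_2$ has a positive semidefinite direction and lies in $\{Q\succeq0:\operatorname{tr}Q\le r^2\}$. On this set $\nabla h\succeq0$, so $h(\kappa Q_2)\ge h(\kappa Q_1)$. Undoing the rescaling gives
$$h(Q_2)-h(Q_1)\ge-CN(\operatorname{tr}Q_2-r^2)_+.$$

To bound the last factor, choose an $H$-measurable unit vector $\omega$ such that $\bar\beta_H-b(F)$ is a multiple of $\omega$. The vectors $e$ and $\beta-b(F)$ have the same component orthogonal to $\omega$. Hence
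$$\operatorname{tr}Q_2=\|e\|^2-2e'^\top u\le\|\beta-b(F)\|^2+(\omega^\top e)^2+2|e'^\top u|.$$
Use this bound when $\|\beta-b(F)\|\le r$, and use $\operatorname{tr}Q_2\le8L$ otherwise. Since $\mathbb E(\omega^\top e)^2\le\mathbb E\|V_H\|_{\mathrm F}\le C\gamma$, another application of (5) gives
$$\mathbb E(\operatorname{tr}Q_2-r^2)_+\le C\big(\gamma+\sqrt{A\gamma}+\alpha\big).\qquad∎$$

### B.3 Exchanging the Datasets

For $\theta\in[0,1]$, let $v(\theta)=n'+\lfloor\theta(n-n')\rfloor$, with coordinatewise rounding.

**Proposition 15.** Suppose that $n\succeq_r n'$, that $F$ satisfies (2), and that $\mathcal E(F,D_{v(\theta)})\le A\le L$ for all $\theta$. Set $\gamma=\sqrt{A/m}$. For every observation $U$ and every $\theta$,
$$I(U;D_{v(\theta)}\mid F,P)\ge I(U;D_{n'}\mid F,P)-C\,\Xi,$$
where
$$\Xi=(1+N\gamma)\log N+N\sqrt{A\gamma}+N\alpha.$$

*Proof.* Write $\Phi(v)=I(U;D_v\mid F,P)$. Set $\ell=\max\{1,\lceil N\gamma\rceil\}$ and $v^i=v(i\theta/\ell)$ for $0\le i\le\ell$.

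Fix $i<\ell$. Let $a$ be the coordinatewise maximum of $v^i$ and $v^{i+1}$, and let $H=(F,D_a,P)$. For $v\in\{v^i,v^{i+1}\}$, the vector $w=a-v$ satisfies $|w|\le\min\{N,\,2N/\ell+K\}$. By the chain rule, (F1), and two applications of Lemma 13,
$$\begin{aligned}\Phi(a)-\Phi(v)&=I(\beta;D_w\mid F,D_v,P)-I(\beta;D_w\mid F,D_v,U,P)\\&=\Psi_w(H)-\Psi_w(H,U)+O\big(\log N+N^2\gamma^2/\ell^2\big).\end{aligned}$$
Subtract these identities for the two choices of $v$:
$$\Phi(v^{i+1})-\Phi(v^i)=\Psi_{v^{i+1}-v^i}(H)-\Psi_{v^{i+1}-v^i}(H,U)+O\big(\log N+N^2\gamma^2/\ell^2\big).$$

The vector $v^{i+1}-v^i$ differs from $\theta(n-n')/\ell$ by at most $1$ in each coordinate. Replacing it by the latter changes the right side by $O(1)$. Lemma 14, applied to $(F,D_a)$, therefore gives
$$\Phi(v^{i+1})-\Phi(v^i)\ge-\frac{CN}{\ell}\big(\gamma+\sqrt{A\gamma}+\alpha\big)-C\Big(\log N+\frac{N^2\gamma^2}{\ell^2}\Big).$$
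Sum over $i$ and use $N\gamma\le\ell\le1+N\gamma$. ∎

### B.4 From Information to Risk

Set $s=\lceil\log_2(1/\alpha)\rceil+1$, so that $s\le C\log(1/\alpha)\le C\log N$. If $\varepsilon N<s$, then the last term of (3) exceeds $L$ for a suitable $C$, and there is nothing to prove. Otherwise, let
$$m=\lfloor\varepsilon N/s\rfloor,\qquad\eta=m/N\in[\varepsilon/(2s),1].$$
Let $F_j$ consist of $F$ and $jm$ extra rounds, and define
$$A_j=\max_\theta\mathcal E(F_j,D_{v(\theta)}).$$

Fix $j$ and $\theta$, and write $H=(F_j,D_{v(\theta)},P)$. For $\delta\in(0,1]$ to be chosen, put $t=\delta m$ and $U=\sqrt t\,\Gamma^{1/2}\beta+\xi$. By (F1), for every $v$,
$$I(\beta;U\mid F_j,D_v,P)=I(\beta;U\mid F_j,P)-I(U;D_v\mid F_j,P).$$
Proposition 15 with $A=A_j$, together with (F3), now gives
$$\frac t2\,\mathcal E_\Gamma(H,U)\le I(\beta;U\mid H)\le I(\beta;U\mid F_j,D_{n'},P)+C\Xi\le\frac t2\,\mathcal E_\Gamma(F,D_{n'})+C\Xi.$$

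The learner does not have $U$. Lemma 10 and (F3) bound the cost of removing it:
$$\mathcal E_\Gamma(H)-\mathcal E_\Gamma(H,U)\le\Delta(U\mid H)\le CtA_j/m=C\delta A_j.$$
The padding uses at most $m$ rounds. Combining the last two displays,
$$\mathcal E_\Gamma(F_{j+1},D_{v(\theta)})\le\mathcal E_\Gamma(F,D_{n'})+C\delta A_j+\frac C{\delta\eta}\Big(\frac{\log N}N+\gamma\log N+\sqrt{A_j\gamma}+\alpha\Big),$$
where $\gamma=\sqrt{A_j/(\eta N)}$. By Young's inequality,
$$\frac{\gamma\log N}{\delta\eta}\le\delta A_j+\frac{(\log N)^2}{\delta^3\eta^3N},\qquad\frac{\sqrt{A_j\gamma}}{\delta\eta}\le\delta A_j+\frac1{\delta^7\eta^5N}.$$
Choose $\delta$ to be a sufficiently small constant multiple of $\varepsilon$. Then
$$\mathcal E_\Gamma(F_{j+1},D_{v(\theta)})\le\mathcal E_\Gamma(F,D_{n'})+\frac\varepsilon2A_j+\zeta,\qquad\zeta=\frac C{\varepsilon^{12}}\Big(\alpha\log\frac1\alpha+\frac{(\log N)^5}N\Big).\tag{8}$$

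With $\Gamma=\mathrm{Id}$, inequality (8) gives $A_{j+1}\le\mathcal E(F,D_{n'})+\frac12A_j+\zeta$. Since $A_0\le L$ and $2^{-(s-1)}\le\alpha$, it follows that
$$A_{s-1}\le2\mathcal E(F,D_{n'})+2\zeta+L\alpha.$$
Apply (8) once more, with $j=s-1$, $\theta=1$ and the given $\Gamma$. The total number of extra rounds is $sm\le\lfloor\varepsilon N\rfloor$, so (3) follows. ∎

## Appendix C. Proof of Theorem 5

Since the criterion fails, continuity gives $Q\succ0$ with $\operatorname{tr}Q<r^2$, a vector $v$, and $\varepsilon>0$ such that
$$v^\top R_{a+\varepsilon\mathbf 1}(Q)v<v^\top R_{a'}(Q)v.\tag{9}$$
Rescale $v$ so that $Q_0=vv^\top\preceq Q$, and put $Q_1=Q-Q_0$.

Let $M$ be a large integer, and set $d_0=MN$, $d_1=M^2N$ and $d=M+M^2$. View $\beta$ as a pair of matrices $\beta_i\in\mathbb R^{p_0\times d_i}$, for $i=0,1$. Define
$$\Theta_N=\big\{\beta:\ \beta_i\beta_i^\top\preceq(1+N^{-1/4})Q_i\ \text{ for }i=0,1\big\}.$$
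This set is compact and convex, and it lies in the ball of radius $r$ for large $N$. Below, $n$ is either of the two count vectors in the theorem. Constants may depend on the fixed data but not on $M$ or $N$.

**Step 1: the Bayes risk under a Gaussian prior.** Let the columns of $\beta_i$ be independent $\mathcal N(0,Q_i/d_i)$ vectors. The covariance $\Omega$ of this prior satisfies
$$\operatorname{tr}\Omega=\operatorname{tr}Q,\qquad\|\Omega\|_{\mathrm F}^2\le C/d_0,\qquad\|\Omega^2\|_{\mathrm F}^2\le C/d_0^3.$$
If $X$ is the design matrix, the Bayes risk is
$$\mathcal B(n)=\operatorname{tr}Q-\mathbb E\operatorname{tr}\big[X\Omega^2X^\top(\mathrm{Id}+X\Omega X^\top)^{-1}\big].$$

The matrix $W=\mathbb E[X\Omega X^\top]$ is diagonal, with entry $\operatorname{tr}(\Sigma_kQ)$ for a sample from source $k$. The matrix $\mathbb E[X\Omega^2X^\top]$ is also diagonal, with entries
$$\frac{\|v\|^2\,v^\top\Sigma_kv}{MN}+O\Big(\frac1{M^2N}\Big).$$
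Each entry of $X\Omega^jX^\top$ has variance at most $C\|\Omega^j\|_{\mathrm F}^2$. Since $|n|\le CN$,
$$\mathbb E\|X\Omega X^\top-W\|_{\mathrm F}^2\le\frac{CN}M,\qquad\mathbb E\|X\Omega^2X^\top\|_{\mathrm F}^2\le\frac C{M^2N}.$$
The resolvent identity gives $\|(\mathrm{Id}+X\Omega X^\top)^{-1}-(\mathrm{Id}+W)^{-1}\|_{\mathrm F}\le\|X\Omega X^\top-W\|_{\mathrm F}$. By Cauchy–Schwarz,
$$\mathcal B(n)=\operatorname{tr}Q-\frac{\|v\|^2}M\,v^\top R_{n/N}(Q)v+O(M^{-3/2}).\tag{10}$$

**Step 2: the minimax risk.** Fix $M$ and let $N\to\infty$. The Gaussian prior gives $\Theta_N$ probability tending to one. An estimator can be projected onto $\Theta_N$ without increasing its risk there. The event $\beta\notin\Theta_N$ then contributes $o(1)$ to its average risk. Hence $\mathcal B(n)\le\mathcal M(\Theta_N;n)+o(1)$.

Conversely, the Gaussian Bayes estimator is linear in the labels. Its risk at $\beta$ is therefore a positive semidefinite quadratic form plus a nonnegative constant. This risk is invariant under $\beta_i\mapsto\beta_iO_i$ for orthogonal matrices $O_0$ and $O_1$. It must then have the form
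$$c_0+\operatorname{tr}(G_0\beta_0\beta_0^\top)+\operatorname{tr}(G_1\beta_1\beta_1^\top),\qquad c_0\ge0,\quad G_0,G_1\succeq0.$$
Its prior average is $\mathcal B(n)=c_0+\sum_i\operatorname{tr}(G_iQ_i)$, so its maximum over $\Theta_N$ is at most $(1+N^{-1/4})\mathcal B(n)$.

Thus $\mathcal M(\Theta_N;n)=\mathcal B(n)+o(1)$. For $M$ large enough, (9) and (10) give a positive gap between the two minimax risks. ∎

## Appendix D. Proofs for the Examples and Extensions

### D.1 Proof of Proposition 6

Let $\Sigma$ be the source covariance. When $\operatorname{tr}Q=q$, the quantity $\operatorname{tr}(\Sigma Q)$ ranges over $[\lambda_{\min}q,\lambda_{\max}q]$. The two comparisons are therefore equivalent, respectively, to
$$m\le n_1\lambda_{\min}\frac{1+q}{1+\lambda_{\max}q}\qquad\text{and}\qquad m\ge n_1\lambda_{\max}\frac{1+q}{1+\lambda_{\min}q}$$
for all $q\in[0,r^2]$. Each ratio is monotone in $q$, so it suffices to check the endpoints. ∎

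### D.2 Proof of Proposition 7

Let $Q=A^{-1}$. For $x\sim\mathcal N(0,\Sigma)$, define
$$G_\Sigma=\mathbb E\frac{xx^\top}{1+x^\top Qx}=\int_0^\infty e^{-s}\det(\mathrm{Id}+2s\Sigma Q)^{-1/2}(\Sigma^{-1}+2sQ)^{-1}\,ds.$$
Put $\tilde\Sigma=\Sigma/\max\{1,\lambda_{\max}\}$, so that $\rho\,\mathrm{Id}\preceq\tilde\Sigma\preceq\mathrm{Id}$. Rescaling $x$ in the first expression shows that $G_\Sigma\succeq G_{\tilde\Sigma}$. In the second expression,
$$\det(\mathrm{Id}+2s\tilde\Sigma Q)\le\det(\mathrm{Id}+2sQ),\qquad(\tilde\Sigma^{-1}+2sQ)^{-1}\succeq\rho(\mathrm{Id}+2sQ)^{-1}.$$
Hence $G_\Sigma\succeq\rho\,G_{\mathrm{Id}}$. By the Sherman–Morrison formula, for $x'\sim\mathcal N(0,\mathrm{Id})$,
$$\mathbb E(A+xx^\top)^{-1}=Q-QG_\Sigma Q\preceq(1-\rho)A^{-1}+\rho\,\mathbb E(A+x'x'^\top)^{-1}.$$
Apply this inequality to the rows of $X$ one at a time, conditioning on the others. For the last claim, let $A$ be the target Gram matrix and use the mean of the inverse Wishart distribution. ∎

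### D.3 Proof of Theorem 8

Write $\mathcal S=\mathcal S(\Theta,\Lambda)$. For $\kappa\in(0,1]$ and any $\Lambda'\succ0$, rescaling $\beta$ and using that $\Theta$ is star-shaped gives
$$\mathcal S(\Theta,\kappa\Lambda')=\kappa^{-1}\mathcal S(\sqrt\kappa\,\Theta,\Lambda')\le\kappa^{-1}\mathcal S(\Theta,\Lambda').\tag{11}$$
Also, $j$ samples from a white-noise source with matrix $\Sigma$ are equivalent to the sequence model with precision $j\Sigma$. Fix $\varepsilon\in(0,1/(4KL^2))$.

**Lower bound.** A dataset of $N$ samples from a white-noise source with matrix $\Lambda/N$ has effective precision $\Lambda\succeq R_n(Q)$. Apply Corollary 4 with $r^2=L$, letting this source supply the extra rounds. Together with (11), this gives
$$\frac{\mathcal S}{1+\varepsilon}\le\mathcal S(\Theta,(1+\varepsilon)\Lambda)\le(1+\varepsilon)\mathcal M(\Theta;n)+o(\mathcal S).$$

**Localization.** Let $\mathcal K=\{k:n_k\ge N/(2KL^2)\}$. The other sources contribute at most $(N/2L)\,\mathrm{Id}$ to $\Lambda$, so $\sum_{k\in\mathcal K}\Sigma_k\succeq(2L)^{-1}\mathrm{Id}$. The dataset contains at least $2\lfloor\varepsilon N\rfloor$ rounds.

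Let $F$ consist of $\lfloor\varepsilon N\rfloor$ rounds. Divide them into $B=\lceil16\log(1/\mathcal S)\rceil$ batches of $(K+1)j$ rounds each, with $j$ as large as possible. Then $j\asymp N/B\to\infty$.

For $\operatorname{tr}Q\le L$, the effective precision of $j$ rounds is at least $cj\,\mathrm{Id}$, where $c=1/(2L(1+L^2))$. Apply Corollary 4 with accuracy parameter $1$ and with $Kj$ in place of $N$. The minimax risk of one batch is at most
$$2\,\mathcal S(\Theta,cj\,\mathrm{Id})+o(1)\le C(N/j)\,\mathcal S+o(1)=o(1).$$
Here we used (11), $\Lambda\preceq LN\,\mathrm{Id}$, and $\mathcal S\log(1/\mathcal S)\to0$.

For large $N$, each batch thus gives an estimate within $\sqrt\varepsilon/3$ of $\beta$ with probability at least $3/4$. Let $b(F)$ be an estimate lying within $2\sqrt\varepsilon/3$ of more than half of the estimates, or zero if there is none. By Hoeffding's inequality, uniformly over $\Theta$,
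$$\mathbb P\big(\|\beta-b(F)\|>\sqrt\varepsilon\big)\le e^{-B/8}\le\mathcal S^2.$$
Hence (2) holds with $r^2=\varepsilon$ and $\alpha=\max\{\mathcal S^2,1/N\}$. Note that $\alpha\log(1/\alpha)=o(\mathcal S)$.

**Upper bound.** Let $n^-=n-2\lfloor\varepsilon N\rfloor\mathbf 1_{\mathcal K}$. For $\operatorname{tr}Q\le\varepsilon$,
$$R_{n^-}(Q)\succeq\kappa\Lambda,\qquad\kappa=\frac{1-2KL^2\varepsilon}{1+L\varepsilon}.$$
Apply Theorem 3 to compare $n^-$ with $N$ white-noise samples with matrix $\kappa\Lambda/N$. The observation $F$, the dataset $D_{n^-}$ and the extra rounds together make up $D_n$. Uniformly over priors on $\Theta$,
$$\mathcal E(D_n)\le(1+\varepsilon)\,\mathcal S(\Theta,\kappa\Lambda)+o(\mathcal S)\le\frac{1+\varepsilon}\kappa\,\mathcal S+o(\mathcal S).$$
Take the supremum over priors, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

### D.4 Proof of Corollary 9

Apply Proposition 15 with $\theta=1$, $A=L$ and $m=\lceil N^{4/5}\rceil$, so that $\Xi\le CN^{4/5}$. For any $v$, the chain rule gives
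$$I(U;D_v\mid F,P)-I(U;D_v\mid F)=I(U;P\mid F,D_v)-I(U;P\mid F).$$
Both terms on the right lie in $[0,Cm]$ by (F1) and (F2). Removing the padding therefore costs at most $CN^{4/5}$. ∎
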